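\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bx}{\bar{x}}
\newcommand{\e}{\epsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{BFGS convergence from a single smooth cluster point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo and Lewis extended Powell's BFGS convergence theorem to convex functions with a continuous, positive-definite Hessian near the iterates and all their cluster points. We show that \emph{one} such cluster point suffices, however nonsmooth the function is elsewhere, provided that the modulus of continuity $\omega$ of the Hessian near that point satisfies $\int_0^1 \omega(t)^2\,dt/t<\infty$. In three or more dimensions this condition on $\omega$ is also necessary. In the plane it can be dropped. The proof rests on a bound for the length of a BFGS trajectory that is independent of the initial matrix.
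\end{abstract}

\section{Introduction}

Powell \cite{powell76} proved that the BFGS method, with an Armijo--Wolfe line search, minimizes any $C^2$ convex function with compact level sets. In practice the method also does well on nonsmooth functions \cite{LO}. Guo and Lewis \cite{GL} gave a partial explanation: when the Hessian is positive definite on the smooth region, the method can fail only if \emph{some subsequence} of the iterates approaches a nonsmooth point. This leaves room for a failing sequence that shuttles forever between the nonsmooth set and the smooth region. We determine how much smoothness rules that out, and so forces the \emph{whole} of a failing sequence toward the nonsmooth set.

The Fermat--Weber function $f(x)=\sum_i\|x-a_i\|$, for finitely many noncollinear points $a_i$, illustrates the difference. By \cite{GL}, a sequence of BFGS iterates that fails to minimize $f$ has some $a_i$ among its cluster points. Our result shows that every sequence of BFGS iterates converges, either to the minimizer or to one of the points $a_i$.

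Later work on nonsmooth BFGS has exploited the structure of the nonsmoothness. Gebken \cite{gebken} studies piecewise smooth functions, assuming that the iterates converge and that the eigenvalues of the BFGS matrices behave in a prescribed way. Xie \cite{xie} proves convergence for several structured classes, including all norms and the example $u^2+|v|$ left open in \cite{GL}. He also constructs a convex polyhedral function on which the iterates converge to a nonoptimal vertex, so failure at the nonsmooth set does occur. Our result assumes no such structure. Apart from convexity, its hypothesis concerns an arbitrarily small neighborhood of one cluster point, which is not assumed to be stationary or near a minimizer.

The difficulty is that each visit to the nonsmooth set may distort the BFGS matrix without bound, so the iterates return to the smooth region with a matrix about which we know nothing. Powell's estimates, and quantitative versions such as \cite{JJM,rodomanov}, depend on that matrix. We prove an estimate that does not: in a sufficiently smooth, strongly convex region, a run of short BFGS steps has total length at most a constant multiple of its longest step. We end with a construction showing that our smoothness condition is exactly the right one.

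\section{BFGS sequences}

We use the terminology of \cite{GL}. Throughout, $U\subset\R^n$ is open and convex, and the line search parameters satisfy $0<\mu<\nu<1$.

\begin{defn}
Suppose that $f\colon U\to\R$ has a nonzero gradient $g_k$ at each point of a sequence $(x_k)$ in $U$, and write
\[
s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad \delta_k=-g_k^Ts_k,\qquad t_k=y_k^Ts_k .
\]
We call $(x_k)$ a \emph{BFGS sequence} if there are multipliers $\alpha_k>0$ and a positive-definite matrix $H_0$ such that, for all $k$,
\begin{gather}
s_k=-\alpha_kH_kg_k,\qquad V_k=I-\frac{s_ky_k^T}{t_k},\qquad
H_{k+1}=V_kH_kV_k^T+\frac{s_ks_k^T}{t_k}, \label{update}\\
f(x_{k+1})\le f(x_k)-\mu\delta_k,\qquad g_{k+1}^Ts_k\ge-\nu\delta_k . \label{wolfe}
\end{gather}
A finite sequence $x_0,\dots,x_N$ with these properties is a \emph{BFGS run}, with \emph{steps} $0,\dots,N-1$.
\end{defn}

By induction, the Armijo and Wolfe conditions (\ref{wolfe}) give $t_k\ge(1-\nu)\delta_k>0$, and each $H_k$ is positive definite. Thus any stretch of consecutive iterates is itself a BFGS run. Define
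\[
B_k=H_k^{-1},\qquad q_k=g_k^TH_kg_k,\qquad u_k=\frac{H_kg_k}{q_k},
\]
so that $s_k=-\delta_ku_k$. By the Cauchy--Schwarz inequality, the matrices
\[
C_k=B_k-\frac{g_kg_k^T}{q_k}\qquad\text{and}\qquad P_k=H_k-q_ku_ku_k^T
\]
are positive semidefinite. The following facts are standard \cite[Chapter 6]{NW}:
\begin{equation}\label{standard}
B_{k+1}=C_k+\frac{y_ky_k^T}{t_k},\quad C_ks_k=0,\quad H_{k+1}y_k=s_k,\quad
\frac{\det B_{k+1}}{\det B_k}=\frac{t_kq_k}{\delta_k^2}.
\end{equation}

We need two further identities. The first is \cite[Lemma 2]{xie}. Xie applies it with $w$ a minimizer, whereas we take $w$ to be an earlier iterate, which eliminates the initial matrix. The second is in the spirit of the recurrences that Powell \cite{powell71} used for exact line searches.

\begin{lem}
For any point $w\in\R^n$, the vectors $z_k=x_k-w$ satisfy
\begin{equation}\label{primal}
z_{k+1}^TB_{k+1}z_{k+1}+\frac{(g_k^Tz_k)^2}{q_k}=z_k^TB_kz_k+\frac{(y_k^Tz_{k+1})^2}{t_k}.
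\end{equation}
Furthermore,
\begin{equation}\label{dual}
P_{k+1}+q_{k+1}(u_{k+1}-u_k)(u_{k+1}-u_k)^T=P_k+t_ku_ku_k^T .
\end{equation}
\end{lem}

\begin{proof}
Since $C_ks_k=0$, we have $z_{k+1}^TC_kz_{k+1}=z_k^TC_kz_k$, which is (\ref{primal}). The left side of (\ref{dual}) equals $YH_{k+1}Y^T$, where $Y=I-u_kg_{k+1}^T$. From $s_k=-\delta_ku_k$ and $g_{k+1}^Ts_k=t_k-\delta_k$ we obtain $Ys_k=-t_ku_k$, and hence $YV_k=I-u_kg_k^T$. The update (\ref{update}) now gives
\[
YH_{k+1}Y^T=(I-u_kg_k^T)H_k(I-g_ku_k^T)+t_ku_ku_k^T=P_k+t_ku_ku_k^T. \qedhere
\]
\end{proof}

\section{Main result}

Our starting point is the following result. The case $V=U$, without positive definiteness, is Powell's theorem.

\begin{thm}[Guo and Lewis \cite{GL}]\label{thm:GL}
Let $(x_k)$ be a BFGS sequence for a convex function $f\colon U\to\R$ whose level set $\{x\in U: f(x)\le f(x_0)\}$ is compact. Suppose that $\nabla^2f$ is continuous and positive definite on an open set $V\subset U$ that contains all the iterates and all their cluster points, and that $\inf_Vf=\min f$. Then $f(x_k)\to\min f$.
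\end{thm}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\colon\R_+\to\R_+$ with $\omega(0)=0$. We call a point $\bx\in U$ \emph{$\omega$-regular} if $f$ is $C^2$ near $\bx$, the matrix $\nabla^2f(\bx)$ is positive definite, and $\|\nabla^2f(x)-\nabla^2f(x')\|$ is at most a constant multiple of $\omega(\|x-x'\|)$ for all $x,x'$ near $\bx$. Each point of the set $V$ above is $\omega$-regular for some modulus $\omega$. The decisive property is the square Dini condition
\begin{equation}\label{dini}
\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty .
\end{equation}
It holds for every H\"older modulus, and even when $\omega(t)=O(|\log t|^{-p})$ as $t\downarrow0$ for some $p>\frac12$.

\begin{thm}\label{thm:main}
Let $(x_k)$ be a BFGS sequence for a convex function $f\colon U\to\R$. Then $f(x_k)\to\min f$ under any one of the following assumptions.
\begin{enumerate}
\item[\rm(a)] Some cluster point $\bx\in U$ is $\omega$-regular, for a modulus $\omega$ satisfying (\ref{dini}).
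\item[\rm(b)] The dimension $n$ is at most two, and near some cluster point $\bx\in U$ the function $f$ is strongly convex with Lipschitz gradient.
\item[\rm(c)] The sequence lies in a compact subset of $U$, and $f$ has a Lipschitz gradient near every cluster point.
\end{enumerate}
In cases {\rm(a)} and {\rm(b)}, the point $\bx$ is the unique minimizer, the whole sequence converges to it, and $f$ need only be quasiconvex.
\end{thm}

Cases (a) and (b) are the new results. Case (c) is a routine localization of Powell's argument, included so that the theorem contains all of Theorem \ref{thm:GL}. At the single point $\bx$, assumption (a) asks for slightly more than continuity of the Hessian. This is unavoidable: Theorem \ref{thm:sharp} shows that, when $n\ge3$, case (a) fails for \emph{every} modulus violating (\ref{dini}).

The key tool is the following estimate, which we prove in Section \ref{sec:length}.

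\begin{thm}\label{thm:length}
Let $f$ be strongly convex with Lipschitz gradient on an open convex set $W\subset\R^n$. Assume that either
\begin{enumerate}
\item[\rm(a)] $f$ is $C^2$, with $\|\nabla^2f(x)-\nabla^2f(x')\|\le\omega(\|x-x'\|)$ on $W$ for a modulus satisfying (\ref{dini}), or
\item[\rm(b)] $n\le2$ and $\inf_W\|\nabla f\|>0$.
\end{enumerate}
Then, given $\mu$ and $\nu$, there are constants $\gamma,\Gamma>0$ such that every BFGS run in $W$ whose steps have length at most $\gamma$ satisfies
\[
\sum_k\|s_k\|\le\Gamma\max_k\|s_k\|,
\]
whatever the initial matrix and the number of steps.
\end{thm}

We also use one simpler fact from Section \ref{sec:length}, inequality (\ref{harmonic}): over any $m\ge n+1$ consecutive steps in $W$, the product $(\sum\delta_k)(\sum1/q_k)$ is at least a fixed positive multiple of $m^2$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
In each case the values $f(x_k)$ decrease to the value of $f$ at a cluster point, so $\sum_k\delta_k<\infty$. By (\ref{standard}), for $k<l$,
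\begin{equation}\label{trace}
\tr B_l+\sum_{j=k}^{l-1}\frac{\|g_j\|^2}{q_j}=\tr B_k+\sum_{j=k}^{l-1}\frac{\|y_j\|^2}{t_j}.
\end{equation}

Assume (a) or (b), with $f$ quasiconvex. On some open ball $W\subset U$ with center $\bx$ and radius $3r$, the function $f$ has a Lipschitz gradient and is strongly convex, with constant $\sigma$ say. Suppose $\nabla f(\bx)\ne0$. Shrinking $W$, and multiplying $\omega$ by a constant, we can assume that $\inf_W\|\nabla f\|>0$ and that Theorem \ref{thm:length} applies.

Consider an iterate with $\|x_k-\bx\|\le r$. Let $x$ be the point of the segment $[x_k,x_{k+1}]$ at distance $\ell_k=\min\{r,\|s_k\|\}$ from $x_k$. Quasiconvexity, and strong convexity on $W$, give
\[
f(x_k)\ge f(x)\ge f(x_k)-\delta_k+\tfrac{\sigma}{2}\ell_k^2 .
\]
Thus $\ell_k^2\le2\delta_k/\sigma$. Hence, for all large $k$,
\begin{equation}\label{short}
\|x_k-\bx\|\le r\quad\Longrightarrow\quad\|s_k\|\le\min\Big\{\gamma,\ \frac r2,\ \frac{r}{2\Gamma}\Big\}.
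\end{equation}
Choose a large index $k$ with $\|x_k-\bx\|\le r/2$. If $x_k,\dots,x_l$ all lie within distance $r$ of $\bx$, then $x_k,\dots,x_{l+1}$ is a run in $W$, and Theorem \ref{thm:length} gives $\|x_{l+1}-x_k\|\le r/2$. By induction, all later iterates lie within distance $r$ of $\bx$. The right side of (\ref{trace}) is then $O(l)$, whereas by (\ref{harmonic}) the left side grows at least quadratically in $l$. This contradiction proves $\nabla f(\bx)=0$.

Strong convexity on $W$, and quasiconvexity along rays from $\bx$, now show
\[
f(x)\ge f(\bx)+\tfrac{\sigma}{2}\min\{r,\|x-\bx\|\}^2\qquad(x\in U).
\]
Since $f(x_k)\downarrow f(\bx)$, all the conclusions follow.

Now assume (c). By compactness the gradients $g_k$ are bounded, and there are constants $r,L>0$ such that, for all large $k$, we have $\|y_k\|\le Lr$ and $\nabla f$ is $L$-Lipschitz on the closed ball of radius $r$ around $x_{k+1}$. At the point $x=x_{k+1}-y_k/L$ we have
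\[
f(x_k)+g_k^T(x-x_k)\le f(x)\le f(x_{k+1})-\frac{g_{k+1}^Ty_k}{L}+\frac{\|y_k\|^2}{2L},
\]
so $\|y_k\|^2/(2L)\le f(x_{k+1})-f(x_k)-g_k^Ts_k\le t_k$. We finish as in \cite{powell76}. If the gradients were bounded away from zero, then (\ref{trace}) would give $\det B_l=O(l^n)$ and $\sum_{j<l}1/q_j=O(l)$. But (\ref{standard}) and the arithmetic--geometric mean inequality would then give
\[
\frac{\det B_l}{\det B_0}\ge\prod_{j<l}\frac{(1-\nu)q_j}{\delta_j}\ge(cl)^l
\]
for some $c>0$, a contradiction. So a subsequence of the gradients tends to zero, and convexity implies $f(x_k)\to\min f$.
\end{proof}

The next result replaces the subsequence in the semi-algebraic corollary of \cite{GL} by the whole sequence, with no further smoothness assumption.

\begin{cor}
Let $f\colon\R^n\to\R$ be strongly convex and semi-algebraic, and let $\Sigma$ be the set of points having no neighborhood on which $f$ is $C^2$. Then every BFGS sequence either converges to the minimizer or satisfies $\dist(x_k,\Sigma)\to0$.
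\end{cor}

\begin{proof}
Outside $\Sigma$ the Hessian is positive definite, continuous and semi-algebraic. Continuous semi-algebraic maps are H\"older continuous on closed balls, by the {\L}ojasiewicz inequality \cite[Section 2.6]{BCR}. By Theorem \ref{thm:main}(a), unless the sequence converges to the minimizer, all its cluster points lie in $\Sigma$. The sequence is bounded, so the result follows.
\end{proof}

\begin{cor}
Let $f\colon\R^n\to\R$ be strictly convex with bounded level sets. Suppose that every point outside a countable set $\Sigma$ is $\omega$-regular for some modulus satisfying (\ref{dini}). Then every BFGS sequence converges, either to the minimizer or to a point of $\Sigma$.
\end{cor}

\begin{proof}
If a subsequence of the pairs $(x_k,x_{k+1})$ converges to $(a,b)$, then the inequality $f(x_k+s_k/2)\ge f(x_k)-\delta_k/2$ gives $f(\frac{a+b}2)\ge f(a)=f(b)$, so $a=b$. Thus $s_k\to0$, and the set of cluster points of the bounded sequence $(x_k)$ is connected. Unless the sequence converges to the minimizer, this set lies in $\Sigma$, and so is a singleton.
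\end{proof}

This covers the Fermat--Weber function. That function is strictly convex, and is $C^\infty$ away from the points $a_i$. A nonzero null vector of its Hessian at $x$ would be parallel to every $x-a_i$, which is impossible for noncollinear points.

Without convexity, BFGS iterates can cycle near nonstationary points even for a polynomial \cite{dai}. When the steps tend to zero, however, our argument needs no global assumption.

\begin{cor}
Let $(x_k)$ be a BFGS sequence for an arbitrary function $f\colon U\to\R$, with $s_k\to0$. If a cluster point $\bx\in U$ is $\omega$-regular for a modulus satisfying (\ref{dini}), then $x_k\to\bx$, and $\bx$ is a strict local minimizer.
\end{cor}

\begin{proof}
Property (\ref{short}) is now automatic, and the induction following it applies for every small $r>0$. Hence $x_k\to\bx$. As before, (\ref{trace}) and (\ref{harmonic}) force $\nabla f(\bx)=0$.
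\end{proof}

\section{The length of a BFGS run}\label{sec:length}

Throughout this section, $x_0,\dots,x_N$ is a BFGS run in an open convex set $W$ on which $f$ is $\sigma$-strongly convex with $L$-Lipschitz gradient. We can assume $\sigma\le1\le L$. We write $a\lesssim b$, or $b\gtrsim a$, if $a\le Cb$ for a constant $C$ depending only on $n,\mu,\nu,\sigma,L$. For an interval $J$ of steps we write $\Delta(J)=\sum_{j\in J}\delta_j$. The eigenvalues of a positive-definite matrix are $\lambda_1\le\dots\le\lambda_n$, and $\lambda_0=0$.

Strong convexity and (\ref{wolfe}) give
\[
\tfrac\sigma2\|s_k\|^2\le\delta_k\le\frac{t_k}{1-\nu}\le\frac{L\|s_k\|^2}{1-\nu},
\qquad \mu\delta_k\le f(x_k)-f(x_{k+1})\le\delta_k .
\]
So $\delta_k$, $t_k$, $\|s_k\|^2$ and $\|y_k\|^2$ agree up to constant factors. By (\ref{standard}), for all vectors $v$ and all $k\le l$,
\begin{equation}\label{growth}
(g_k^Tv)^2\le q_k\,v^TB_kv,\qquad v^TB_lv-v^TB_kv\lesssim(l-k)\|v\|^2 .
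\end{equation}

We shall show that each local maximum of the step length uses up one large eigenvalue of $B_k$, and that condition (\ref{dini}) prevents new large eigenvalues from forming. First we look for steps where $q_j$ is small.

\begin{lem}\label{lem:conj}
Any interval $J$ of $n+1$ steps contains an index $j$ with $q_j\lesssim\Delta(J)$.
\end{lem}

\begin{proof}
Let $Q=\sum_{j\in J}1/q_j$. Fix $i<j$ in $J$, and put $v=y_i/\sqrt{t_i}$. Then $\|v\|\lesssim1$, and
\[
q_{i+1}(v^Tu_{i+1})^2+v^TP_{i+1}v=v^TH_{i+1}v=1 .
\]
We have $t_l\|u_l\|^2=t_l\|s_l\|^2/\delta_l^2\lesssim1$ at every step $l$, so summing (\ref{dual}) gives
\[
q_{i+1}(v^Tu_{i+1})^2+\sum_{l=i+1}^{j-1}q_{l+1}\big(v^T(u_{l+1}-u_l)\big)^2\lesssim1 .
\]
By the Cauchy--Schwarz inequality, $(v^Tu_j)^2\lesssim Q$.

Now consider the matrix with entries $M_{ij}=y_i^Ts_j/\sqrt{t_it_j}$, for $i,j\in J$. It has order $n+1$ and rank at most $n$. Its diagonal entries equal one, and $|M_{ij}|\lesssim1$ for all $i,j$. Since $s_j=-\delta_ju_j$, we have just shown $M_{ij}^2\lesssim Q\Delta(J)$ for $i<j$. In the expansion of $\det M=0$, every term except the diagonal one contains such an entry. Hence $Q\Delta(J)\gtrsim1$.
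\end{proof}

An interval $J$ of $m\ge n+1$ steps splits into $\lfloor m/(n+1)\rfloor$ blocks, each with between $n+1$ and $2n+1$ steps. In each block $J'$ we can \emph{select} an index $j$ with $q_j\lesssim\Delta(J')$. The selected numbers $q_j$ have sum $\lesssim\Delta(J)$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{harmonic}
\sum_{j\in J}\frac1{q_j}\gtrsim\frac{m^2}{\Delta(J)} .
\end{equation}

\begin{lem}\label{lem:energy}
Let $J=\{k,\dots,l-1\}$ and $z_j=x_j-x_k$. Then
\begin{equation}\label{energy}
z_l^TB_lz_l+\sum_{j\in J}\frac{(g_j^Tz_j)^2}{q_j}\ \lesssim\ \sum_{j\in J}\|z_{j+1}\|^2\ \lesssim\ (l-k)\Delta(J).
\end{equation}
\end{lem}

\begin{proof}
Since $z_k=0$, the first inequality follows by summing (\ref{primal}). Denote the middle sum by $G$, and put $m=l-k$ and $\Delta=\Delta(J)$. If $m\le n$, then clearly $G\lesssim\Delta$. Otherwise, split $J$ into blocks and select indices as above. By strong convexity,
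\begin{equation}\label{strong}
\tfrac\sigma2\|x_j-x_k\|^2\le f(x_k)-f(x_j)+g_j^T(x_j-x_k)\le\Delta+|g_j^T(x_j-x_k)| .
\end{equation}
If $i$ lies in the block with selected index $j$, then $\|z_{i+1}\|^2\lesssim\|z_j\|^2+\Delta$. Using the Cauchy--Schwarz inequality and the first inequality in (\ref{energy}), we deduce
\[
G\lesssim m\Delta+\sum_{j\text{ selected}}|g_j^Tz_j|\lesssim m\Delta+\sqrt{\Delta G}.
\]
Hence $G\lesssim m\Delta$.
\end{proof}

\begin{lem}\label{lem:small}
Any interval $J$ of $m\ge n+1$ steps contains an index $j$ with $q_j\lesssim m^{-5}\Delta(J)$.
\end{lem}

\begin{proof}
Put $R=2n+3$. Consider first an interval made of $R$ consecutive blocks
\[
T_0,\ D_0,\ T_1,\ D_1,\ \dots,\ T_n,\ D_n,\ T_{n+1},
\]
each with $b\ge n+1$ steps, and let $\Delta$ be the sum of $\delta_j$ over this interval. We choose iterates $w_0,\dots,w_{n+1}$ in turn, with the index of $w_i$ in $T_i$, so that
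\begin{equation}\label{orth}
|\nabla f(w_i)^T(w_i-w_l)|\lesssim\Delta/\sqrt b\qquad(l<i).
\end{equation}
The choice of $w_0$ is arbitrary. Given $w_0,\dots,w_{i-1}$, Lemma \ref{lem:energy} and inequality (\ref{harmonic}) give
\[
\sum_{j\in T_i}\frac1{q_j}\sum_{l<i}\big(g_j^T(x_j-w_l)\big)^2\lesssim b\Delta,
\qquad \sum_{j\in T_i}\frac1{q_j}\gtrsim\frac{b^2}{\Delta},
\]
so a suitable $w_i$ exists.

By (\ref{strong}) and (\ref{orth}), we have $\|w_i-w_l\|^2\lesssim\Delta$ for all $i,l$. Consequently
\[
|\nabla f(w_i)^T(w_l-w_i)|\le|f(w_l)-f(w_i)|+\tfrac L2\|w_l-w_i\|^2\lesssim\Delta .
\]
The matrix with entries
\[
M_{il}=\nabla f(w_i)^T(w_l-w_{l+1})/\Delta\qquad(0\le i,l\le n)
\]
is singular. Its entries satisfy $|M_{il}|\lesssim1$, and $|M_{il}|\lesssim b^{-1/2}$ for $l<i$ by (\ref{orth}). By convexity, $M_{ii}\ge(f(w_i)-f(w_{i+1}))/\Delta\ge\mu\Delta(D_i)/\Delta$. Expanding the determinant gives
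\[
\prod_{i=0}^n\frac{\Delta(D_i)}{\Delta}\lesssim b^{-1/2}.
\]
So there is an integer $b_0\ge n+1$, with $b_0\lesssim1$, such that whenever $b\ge b_0$, some block satisfies $\Delta(D_i)\le R^{-5}\Delta$.

If $m<b_0$, the result follows from Lemma \ref{lem:conj}. Otherwise choose the integer $p\ge0$ with $b_0R^p\le m<b_0R^{p+1}$. Starting from any $b_0R^p$ consecutive steps of $J$ and applying the previous conclusion $p$ times, we find an interval $J'\subset J$ of $b_0$ steps with $\Delta(J')\le R^{-5p}\Delta(J)\lesssim m^{-5}\Delta(J)$. Now apply Lemma \ref{lem:conj} within $J'$.
\end{proof}

Given an integer $m\ge1$, the \emph{window} of a step $k$ is $\{k-m,\dots,k+m\}$. We call $k$ a \emph{peak} if $\|s_j\|\le2\|s_k\|$ for every step $j$ of the run in its window. A peak is \emph{interior} if its window lies in $\{0,\dots,N-1\}$.

\begin{lem}\label{lem:peak}
There is a constant $C_*\ge n+1$, with $C_*\lesssim1$, having the following property. Suppose $\tau\ge1$, $m\ge C_*\tau$, and $0\le d\le n$. If $k$ is an interior peak and $\lambda_d(B_{k-m})\le\tau m^3$, then
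\[
d<n\qquad\text{and}\qquad\lambda_{d+1}(B_{k+m})\le C_*\tau m^3 .
\]
\end{lem}

\begin{proof}
We assume throughout that $m/\tau$ exceeds a sufficiently large constant. By (\ref{growth}), there is a $d$-dimensional subspace $S$ such that $v^TB_iv\lesssim\tau m^3\|v\|^2$ for all $v\in S$ and all $i$ in the window. The sum of $\delta_i$ over the window is $\lesssim m\delta_k$. Lemma \ref{lem:small} therefore provides indices $j<k<l$ in the window with
\[
q_j,\ q_l\lesssim m^{-4}\delta_k .
\]
Put $z=x_l-x_j$ and $y=g_l-g_j$. Lemma \ref{lem:energy} gives $z^TB_lz\lesssim m^2\delta_k$. From (\ref{growth}) we deduce
\begin{equation}\label{tests}
|g_l^Tz|\lesssim\frac{\delta_k}{m},\qquad
|y^Tv|\lesssim\sqrt{\frac{\tau\delta_k}{m}}\,\|v\|\quad(v\in S).
\end{equation}
On the other hand, convexity gives $-g_j^Tz\ge f(x_j)-f(x_l)\ge\mu\delta_k$. Hence $L\|z\|^2\ge y^Tz\ge\mu\delta_k/2$, so $\delta_k\lesssim\|z\|^2$.

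Write $z=v+z'$, with $v\in S$ and $z'\perp S$. Then (\ref{tests}) implies $|y^Tv|\le\frac\sigma2\|z\|^2$. Since $y^Tz\ge\sigma\|z\|^2$, we obtain
\[
\tfrac\sigma2\|z\|^2\le y^Tz'\le L\|z\|\,\|z'\| .
\]
Thus $\|z'\|\gtrsim\|z\|>0$, and in particular $d<n$. Moreover,
\[
z'^TB_lz'\le2z^TB_lz+2v^TB_lv\lesssim\tau m^3\|z'\|^2 .
\]
So the Rayleigh quotient of $B_l$ is $\lesssim\tau m^3$ on the orthogonal sum $S\oplus\R z'$. By (\ref{growth}) the same holds for $B_{k+m}$, and the Courant--Fischer theorem completes the proof.
\end{proof}

So far we have used no second derivatives. Fletcher \cite{fletcher} showed that, for a quadratic with Hessian $A$, the eigenvalues of $A^{-1/2}B_kA^{-1/2}$ move monotonically toward one. The next lemma is a perturbed version, of the bounded deterioration type introduced in \cite{BDM}. Its error term is quadratic, which accounts for the square in (\ref{dini}). For $1\le d\le n$, write
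\[
\Lambda_d(B,A)=\max\{2,\ \lambda_d(A^{-1/2}BA^{-1/2})\}.
\]

\begin{lem}\label{lem:drift}
If $A$ is positive definite and $\|A^{-1/2}(y_k-As_k)\|\le\e\|A^{1/2}s_k\|$, where $\e\le\frac13$, then $\Lambda_d(B_{k+1},A)\le\Lambda_d(B_k,A)+5\e^2$.
\end{lem}

\begin{proof}
The update is invariant under linear changes of variables and under a common scaling of $s_k$ and $y_k$. So we can assume $A=I$ and $\|s_k\|=1$, whence $\frac23\le t_k\le\frac43$. Put $\tau=\Lambda_d(B_k,I)$, and let $S$ be a $d$-dimensional subspace on which $v^TB_kv\le\tau\|v\|^2$. For $v\in S\cap s_k^\perp$ we have $|y_k^Tv|\le\e\|v\|$. Using (\ref{standard}) and the inequality $(a+b)^2\le3a^2+\frac32b^2$, we obtain, for all $\beta\in\R$,
\[
(v+\beta s_k)^TB_{k+1}(v+\beta s_k)=v^TC_kv+\frac{(y_k^Tv+\beta t_k)^2}{t_k}
\le(\tau+5\e^2)\|v\|^2+2\beta^2 .
\]
The vectors $v+\beta s_k$ form a subspace of dimension at least $d$, and $\tau\ge2$, so the result follows.
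\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:length}]
Fix the constants
\[
E=\frac{6L}{\sigma},\qquad m=\lceil C_*(C_*E)^n\rceil,\qquad\theta=2^{-1/m},\qquad K=n(4m+1)+2m,
\]
and let $\cP$ be the set of peaks of the run. From any step that is not a peak we can move, by at most $m$ indices, to a step more than twice as long. Repeating this must lead to a peak. Hence
\begin{equation}\label{decay}
\|s_k\|\le\theta^{\dist(k,\cP)}\max_j\|s_j\| .
\end{equation}
It therefore suffices to prove that, for suitable $\gamma$, there are at most $K$ peaks: we can then take $\Gamma=2K/(1-\theta)$.

Assume (a). We relate the number of peaks to the property
\begin{equation}\label{stable}
\lambda_d(B_l)\le E\max\{1,\lambda_d(B_k)\}\qquad(d=1,\dots,n).
\end{equation}

\smallskip\noindent
\emph{Claim 1. If (\ref{stable}) holds whenever $k\le l\le N-1$, then there are at most $K$ peaks.}

Suppose that $k_0<\dots<k_n$ are interior peaks with disjoint windows. Applying Lemma \ref{lem:peak} and property (\ref{stable}) alternately gives
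\[
\lambda_d(B_{k_d-m})\le(C_*E)^dm^3\qquad(d=0,\dots,n).
\]
The case $d=n$ contradicts Lemma \ref{lem:peak}. So a maximal family of interior peaks with disjoint windows has at most $n$ members. Every interior peak is within $2m$ indices of one of them, and at most $2m$ peaks are not interior. This proves the claim.

\smallskip\noindent
\emph{Claim 2. For small enough $\gamma$, independent of the run, if there are at most $K$ peaks then (\ref{stable}) holds whenever $k\le l\le N$.}

Put $\rho=\gamma/(1-\theta)$. Since $\omega$ is nondecreasing,
\[
\Omega:=\sum_{i\ge0}\omega(\rho\theta^i)^2\le\frac1{\log(1/\theta)}\int_0^{\rho/\theta}\frac{\omega(t)^2}t\,dt .
\]
By (\ref{dini}), we can fix $\gamma$ so small that
\[
\omega(\rho)\le\frac\sigma3,\qquad\frac{10K\Omega}{\sigma^2}\le1,\qquad
\Big(1+\frac{\omega(2\rho)}\sigma\Big)^{2K}\le2 .
\]
Assign each step to its nearest peak, taking the earlier peak in a tie. Divide the steps assigned to each peak into those before the peak and the rest. This partitions the steps into at most $2K$ intervals. The steps in one such interval $J$ trace a polygonal arc. Let $x^J$ be the end of the arc that is farther in index from the peak, and let $A_J=\nabla^2f(x^J)$.

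If the step $k\in J$ is $i$ indices from the peak, then by (\ref{decay}) the segment $[x_k,x_{k+1}]$ lies within distance $\rho\theta^i$ of $x^J$. So Lemma \ref{lem:drift} applies with $A=A_J$ and $\e=\omega(\rho\theta^i)/\sigma$. The increases in $\Lambda_d(B_k,A_J)$ along $J$ thus total at most $5\Omega/\sigma^2$. For adjacent intervals $J$ and $J'$ we have $\|x^J-x^{J'}\|\le2\rho$, so replacing $A_J$ by $A_{J'}$ multiplies $\Lambda_d$ by at most $1+\omega(2\rho)/\sigma$. Consequently, for $k\le l$, there are Hessians $A$ and $A'$ with
\[
\Lambda_d(B_l,A')\le2\big(\Lambda_d(B_k,A)+1\big)\le3\Lambda_d(B_k,A).
\]
The eigenvalues of $A$ and $A'$ lie in $[\sigma,L]$, so (\ref{stable}) follows.

\smallskip
We now use induction on $N$. A run with one step has one peak. If $N>1$, then by the induction hypothesis the run $x_0,\dots,x_{N-1}$ has at most $K$ peaks of its own. Claim 2 for that shorter run supplies the hypothesis of Claim 1 for the full run. This completes case (a).

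Finally assume (b), and suppose that $k$ is a peak with $m+1\le k\le N-m-3$. The secant equation in (\ref{standard}) gives $\lambda_1(B_{k-m})\le L$. Lemma \ref{lem:peak}, with $d=1$ and $\tau=L$, then shows $n=2$ and $\|B_{k+m}\|\lesssim m^3$. By Lemma \ref{lem:conj} and (\ref{growth}), some $j\in\{k+m,k+m+1,k+m+2\}$ satisfies
\[
\|g_j\|^2\le q_j\|B_j\|\lesssim\gamma^2m^3 .
\]
For small $\gamma$ this contradicts $\inf_W\|\nabla f\|>0$. So there are at most $2m+3\le K$ peaks.
\end{proof}

\section{A special construction}

We now show that condition (\ref{dini}) cannot be weakened, even for a strongly convex function that is regular at all points but one.

\begin{thm}\label{thm:sharp}
Let $\mu<\frac12<\nu$, and let $\omega$ be any modulus violating (\ref{dini}). Then there are a strongly convex $C^1$ function $f\colon\R^3\to\R$, a point $z\ne0$, and a BFGS sequence $(x_k)$ for $f$, such that every point except $z$ is $\omega$-regular, the point $-z$ is a cluster point of $(x_k)$, and $\lim_kf(x_k)>\min f$.
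\end{thm}

For $n>3$, add half the squared norm of the remaining variables, start those variables at zero, and use a block-diagonal initial matrix. We again obtain a failing sequence with an $\omega$-regular cluster point. As elsewhere in this paper, the steps are required only to satisfy (\ref{wolfe}), not to come from a particular line search routine.

We construct $f$ by perturbing $f_0=\frac12\|\cdot\|^2$. The iterates circle the origin infinitely often, just outside a sphere. Many small turns, each made by a perturbation with modulus $\omega$, take them once around. One sharp convex bend then prepares the matrix for the next circuit.

A \emph{state} is a pair $(x,H)$ with $x\in\R^3$ and $H$ positive definite. A $C^\infty$ function $\phi$ \emph{carries} $(x,H)$ to $(x',H')$ if its support is a compact subset of the open shell
\[
\{\xi\in\R^3:\|x'\|<\|\xi\|<\|x\|\},
\]
and some BFGS run for $f_0+\phi$, lying in the closure of that shell, leads from $(x,H)$ to $(x',H')$.

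A \emph{frame} is a triple $(c,p,v)$ such that $c\neq0$ and the vectors $\hat c=c/\|c\|$, $p$, $v$ are orthonormal. A \emph{limit state} with this frame, and with \emph{center} $c$, is a pair
\[
Z=\big(c-rp,\ pp^T+\lambda^{-1}vv^T\big)\qquad(r,\lambda>0).
\]
Its matrix is singular, but the recursion (\ref{update}) still makes sense: it is the BFGS method for the restriction of the objective to the plane $c+c^\perp$. Suppose that a finite run of this kind, for a smooth objective, satisfies (\ref{wolfe}) strictly. By continuity, the same multipliers $\alpha_k$ then generate genuine BFGS runs from all states near $Z$, and these runs converge to the given one as the state tends to $Z$.

For $f_0$, any step between one half and the whole of the exact line search step satisfies (\ref{wolfe}) strictly. In particular, from $Z$ we can step to $c-\rho p$ for any small $\rho>0$, and this leaves the matrix unchanged. Finally, fix a $C^\infty$ function $\chi\colon\R^3\to[0,1]$ with $\chi(x)=1$ for $\|x\|\le\frac23$ and $\chi(x)=0$ for $\|x\|\ge\frac34$.

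\begin{lem}[Turning]\label{lem:turn}
Let $Z$ be a limit state with frame $(c,p,v)$, and let $0<\eta<\pi/2$. Let $Z'$ be the limit state with frame
\begin{equation}\label{frame}
c'=\|c\|\cos\eta\,(\hat c\cos\eta+v\sin\eta),\qquad p'=v\cos\eta-\hat c\sin\eta,\qquad v'=p,
\end{equation}
and parameters $r'=\frac14\|c\|\sin\eta$ and $\lambda'=1$. Given $\e>0$ and a neighborhood $\cN'$ of $Z'$, every state sufficiently near $Z$ is carried into $\cN'$ by a function $\phi$ with
\[
[\phi]:=\sup_x\|\nabla^2\phi(x)\|+\sup_{x\ne x'}\frac{\|\nabla^2\phi(x)-\nabla^2\phi(x')\|}{\omega(\|x-x'\|)}\le\e ,
\]
along a run having an iterate within distance $\e$ of $c$.
\end{lem}

\begin{proof}
We choose, in this order, a small $\kappa>0$, a small $\rho>0$, a large even integer $N$, and the neighborhood of $Z$.

\smallskip\noindent
\emph{Creating a large eigenvalue.}
On the plane $c+c^\perp$, use coordinates with origin $c$ and basis $(-p,v)$. For the moment, all gradients and matrices are planar. From $Z$, step to $x_0=(\rho,0)$, where $B_0=\diag(1,\lambda)$. Put $\rho_k=2^{-k}\rho$ and $h_k=\kappa\,\omega(\rho_k)$, and prescribe the gradients
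\[
g_k=\rho_k(1,0)\ \ (k\le N\text{ even}),\qquad g_k=\rho_k(1,h_k)\ \ (k<N\text{ odd}),\qquad g_{N+1}=0 .
\]
Suppose that $k<N$ is even and that $B_k$ is diagonal, with second diagonal entry $b_k\ge\lambda$. Write $h=h_{k+1}$ and $\beta=h^2/b_k$. The step $s_k=-\rho_{k+1}(1,0)$ has the BFGS direction, and $y_k=-\rho_{k+1}(1,-h)$. Hence
\[
B_{k+1}=\begin{bmatrix}1&-h\\-h&b_k+h^2\end{bmatrix},\qquad
H_{k+1}\begin{bmatrix}1\\h\end{bmatrix}=\begin{bmatrix}1+2\beta\\2h/b_k\end{bmatrix}.
\]
So the step
\[
s_{k+1}=-\rho_{k+2}\,\frac{1+4\beta}{(1+2\beta)(1+6\beta)}\,\big(1+2\beta,\ 2h/b_k\big)
\]
also has the BFGS direction. Since $y_{k+1}=-\rho_{k+2}(1,2h)$, we find
\[
B_{k+2}=B_{k+1}-\frac1{1+4\beta}\begin{bmatrix}1&h\\h&h^2\end{bmatrix}
+\frac{1+2\beta}{1+4\beta}\begin{bmatrix}1&2h\\2h&4h^2\end{bmatrix}.
\]
This matrix is again diagonal, with
\[
b_{k+2}=b_k+\frac{4+12\beta}{1+4\beta}h^2\ge b_k+3h_{k+1}^2 .
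\]
Because (\ref{dini}) fails, the sum of $h_k^2$ over odd $k$ diverges. Thus $b_N\to\infty$ as $N\to\infty$, for any fixed $\kappa$ and $\rho$. We finish with the step $s_N=y_N=-g_N$, which gives $B_{N+1}=\diag(1,b_N)$.

\smallskip\noindent
\emph{Interpolating the gradients.}
We take $\rho$ so small that $h_0$ is small. The implied constants below are independent of $\kappa,\rho,N$ and $k$. The steps above define points $x_k$, and satisfy $s_k-y_k=O(h_k\rho_k)$. Put $e_k=g_k-x_k$ and $e=e_{N+1}$. Since $e_0=0$ and $(h_k)$ is nonincreasing, summation gives, for $k\le N$,
\[
e=O(h_0\rho),\qquad e_k-e=O(h_k\rho_k),\qquad x_k=x_{N+1}+(\rho_k,0)+O(h_k\rho_k),
\]
and $x_{N+1}=-e$. Now regard the $x_k$ as points of $\R^3$, and the $e_k$ as vectors orthogonal to $c$. Define
\[
\phi(x)=e^T(x-c)\,\chi\Big(\frac{x-c}\rho\Big)+\sum_{k=1}^N(e_k-e)^T(x-x_k)\,\chi\Big(\frac{4(x-x_k)}{\rho_k}\Big).
\]
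The first cutoff vanishes near $x_0$ and equals one near $x_1,\dots,x_{N+1}$. The other cutoffs have disjoint supports, each containing only one iterate. Hence $\nabla\phi(x_k)=e_k$, and the gradient of $f_0+\phi$ at $x_k$ is $c+g_k$, as required.

Counting the first term as $k=0$, the $k$th term of $\phi$ has second derivatives $O(h_k)$ and third derivatives $O(h_k/\rho_k)$. Over a distance $t$, its Hessian therefore changes by $O(h_k\min\{1,t/\rho_k\})$, which is $O(\kappa\,\omega(t))$ because $\omega$ is concave and nondecreasing. Each point lies in at most two of the supports, so $[\phi]=O(\kappa)$. We fix $\kappa$ so that $[\phi]\le\e/2$.

The Hessian of $f_0+\phi$ is $I+O(h_0)$. Also $s_k=-\frac12g_k+O(h_0\rho_k)$ for $k<N$, and $s_N=-g_N$. For small $\rho$, all these steps thus satisfy (\ref{wolfe}) strictly.

\smallskip\noindent
\emph{Leaving the plane.}
Now start from a state near $Z$, and use the same multipliers for $f_0+\phi$. From here on, the notation refers to this genuine run in $\R^3$, and limits are taken as the state tends to $Z$. We have
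\[
g_{N+1}\to c,\qquad H_{N+1}\to pp^T+b_N^{-1}vv^T .
\]
Therefore $\|B_{N+1}\|\to\infty$ and $B_{N+1}/\|B_{N+1}\|\to\hat c\hat c^T$. The difference $B_{N+1}-C_N$ stays bounded, and $\hat c^Tp'<0$, so
\[
\tilde g:=-\|c\|\,\frac{C_Np'}{\|C_Np'\|}\to c .
\]
Add to $\phi$ the term $(\tilde g-g_{N+1})^T(x-x_{N+1})\,\chi(4(x-x_{N+1})/\rho_N)$. This changes the gradient at $x_{N+1}$ to $\tilde g$, and changes no other gradient or value at the iterates. Since $\tilde g-g_{N+1}\to0$, we still have (\ref{wolfe}) and $[\phi]\le\e$ for states near $Z$. Put
\[
\tilde y=\tilde g-g_N,\qquad d=p'-\frac{\tilde y^Tp'}{\tilde y^Ts_N}\,s_N .
\]
The limits of $\tilde y$ and $s_N$ are equal and parallel to $p$, so $d\to p'$. Since $\tilde y^Td=0$ and $C_Ns_N=0$, the new matrix $B_{N+1}$ maps $d$ to $C_Np'$, a negative multiple of $\tilde g$. So $d$ is the next BFGS direction. We take the final step $3r'd$.

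Note that $c'=c+4r'p'$, and that the limit of $x_{N+1}$ is $c+O(\rho)$. Up to errors that vanish as $\rho\to0$ and $b_N\to\infty$, the limiting final step therefore has the values and gradients of $f_0$ at $c$ and $c+3r'p'$, and it updates the matrix $pp^T$. That step is three quarters of the exact one, so it satisfies (\ref{wolfe}) strictly, and its outcome is
\[
(c'-r'p',\ p'p'^T+pp^T)=Z' .
\]
Hence, for small $\rho$, large $N$, and states near $Z$, the run ends in $\cN'$. The support of $\phi$ and all intermediate iterates lie within $2\rho$ of $c$. Since $\|c'-r'p'\|<\|c\|<\|c-rp\|$, the shell conditions also hold for small $\rho$.
\end{proof}

In Lemma \ref{lem:turn}, greater accuracy at the end requires greater accuracy at the start. The next lemma achieves arbitrary accuracy from a fixed state, at the cost of any upper bound on the Hessian.

\begin{lem}[Resetting]\label{lem:reset}
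Let $Z$ be a limit state with center $c$, and let $\e>0$. For every state sufficiently near $Z$, there is a limit state $Z'$, with center within distance $\e$ of $c$, having the following property. The given state is carried into any prescribed neighborhood of $Z'$ by some function $\phi$, supported within distance $\e$ of $c$, with $\|\nabla\phi\|\le\e$ and $\nabla^2\phi\succeq-\e I$ everywhere.
\end{lem}

\begin{proof}
Let $Z$ have frame $(c,p,v)$ and point $c-rp$. Fix a small $\eta>0$ with $\|c\|\sin\eta<\e/2$, and put $w=\hat c\cos\eta+p\sin\eta$. Fix $R>0$ with
\[
4R<\min\big\{\e,\ \|c\|(1-\cos\eta),\ \|c-rp\|-\|c\|\big\}.
\]
For small $\rho>0$, one step for $f_0$ leads from $Z$ to $c-\rho p$, where the search direction is $p$. From any state near $Z$, the same multiplier leads to a state $(x_1,H_1)$ with $\|x_1-c\|<R$, whose unit search direction $d$ satisfies
\[
w^Td>0,\qquad 0<a:=-\frac{x_1^Td}{w^Td}<\frac{2\rho}{\sin\eta}.
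\]
Fix such a state. For small $\tau>0$, choose a $C^\infty$ convex function $\psi\colon\R\to\R$, vanishing on $(-\infty,0]$, with
\[
0\le\psi'\le a,\qquad\psi'(\tau w^Td)=a,\qquad\psi(\tau w^Td)\le\tau^2 .
\]
It suffices to let $\psi'$ rise from $0$ to $a$ just before $\tau w^Td$. Define
\[
\phi(x)=\psi\big(w^T(x-x_1)\big)\,\chi\Big(\frac{x-x_1}R\Big).
\]
On the support of $\phi$, the first factor is at most $aR$. The only term of $\nabla^2\phi$ involving $\psi''$ is positive semidefinite. So $\|\nabla\phi\|=O(a)$ and $\nabla^2\phi\succeq-O(a/R)I$, with constants depending only on $\chi$. The required bounds hold if $\rho$ was chosen small enough.

Adding $\phi$ does not affect the step to $x_1$. We next step to $x_2=x_1+\tau d$. The objective changes by at most $\tau x_1^Td+\frac32\tau^2$, and the new gradient $x_2+aw$ has inner product $\tau$ with $d$. So (\ref{wolfe}) holds for small $\tau$. As $\tau\downarrow0$, we have $x_2\to x_1$ and
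\[
H_2\to H_\infty=\Big(I-\frac{dw^T}{w^Td}\Big)H_1\Big(I-\frac{wd^T}{w^Td}\Big),
\]
a positive-semidefinite matrix with kernel $\R w$.

The minimizer of $f_0$ on the plane $\Pi=x_1+w^\perp$ is $c'=(w^Tx_1)w$. It satisfies $0<\|c'\|<\|c\|-3R$ and $\|c'-c\|<\e$. On a strictly convex quadratic in two variables, BFGS with exact line search reaches the minimizer in at most two steps \cite[Section 6.3]{NW}. Apply this to $f_0$ on $\Pi$, starting from $(x_1,H_\infty)$, but shorten the last step slightly so that it ends at $c'-r'p'$. Here $p'$ is the unit direction of that step and $0<r'<R$. These steps satisfy (\ref{wolfe}) strictly. The final matrix has kernel $\R w$, and it fixes $p'$ by the secant equation. So the run ends at a limit state $Z'$ with center $c'$, independent of $\tau$.

Use the same multipliers for $f_0+\phi$, starting from $(x_2,H_2)$, and let $\tau\downarrow0$. At points converging to a point of $\Pi$, we have $\phi=o(1)$, and $\nabla\phi$ is a bounded multiple of $w$ plus $o(1)$. The step, the update and the conditions (\ref{wolfe}) involve gradients $g,g'$ only through expressions of the form $Hg$, $g^THg'$ and $s^Tg$. Bounded multiples of $w$ contribute $o(1)$ to these expressions when $Hw\to0$ and $s^Tw\to0$. By induction on the one or two steps, the run therefore converges to the planar run above. So for small $\tau$ it satisfies (\ref{wolfe}) and ends as near $Z'$ as we wish.

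The support of $\phi$ lies within $2R$ of $c$. The initial point has norm above $\|c\|+2R$, the final point has norm below $\|c\|-2R$, and the other iterates have norms between those of the initial and final points. So the shell conditions hold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put $\e_i=2^{-i-2}$ for $i\ge1$. We construct limit states $Z_i$ with centers $z_i$, beginning with any $Z_1$ for which $\|z_1\|=2$.

Suppose $Z_i$ is given. Applying the formulas (\ref{frame}) with angle $\eta$ and then with angle zero fixes $p$, rotates the pair $(\hat c,v)$ through the angle $\eta$, and multiplies $\|c\|$ by $\cos\eta$. Repeat this pair of turns $M$ times, where $M$ is even and $\eta=2\pi/M$. We have $\cos^M(2\pi/M)\to1$ as $M\to\infty$, and by continuity we can replace the zero angles by small positive ones. We thus obtain a chain of $2M$ turns from $Z_i$, whose middle center is within $\e_i$ of $-z_i$ and whose last center is within $\e_i$ of $z_i$.

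Lemma \ref{lem:reset}, with tolerance $\e_i$, provides a neighborhood of the last limit state of the chain. Applying Lemma \ref{lem:turn} backward along the chain, with tolerance $\e_i/(2M)$ each time, we obtain a neighborhood $\cN_i$ of $Z_i$. If $i=1$, choose the initial state in $\cN_1$. If $i>1$, complete the previous reset so that it ends in $\cN_i$. From the resulting state, carry out the $2M$ turns. For the state where they end, Lemma \ref{lem:reset} provides the next limit state $Z_{i+1}$, with $\|z_{i+1}-z_i\|\le2\e_i$. That reset is completed once $\cN_{i+1}$ is known.

Since $\sum_i2\e_i=\frac12$, the centers $z_i$ converge to a point $z\ne0$. Let $f$ be the sum of $f_0$ and all the perturbations used. Their supports lie in a fixed bounded set, so the series converges in $C^1$. Every partial sum has Hessian at least $\frac12I$, so $f$ is strongly convex. The turning perturbations satisfy $\sum[\phi]<\infty$, so their sum is $C^2$, and its Hessian has modulus $\omega$. The resetting perturbations are $C^\infty$, and their supports accumulate only at $z$. Since $\omega(t)\ge\omega(1)t$ on $[0,1]$ and $\omega(1)>0$, every point other than $z$ is $\omega$-regular.

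The open shells of the successive runs are disjoint. So, at the iterates of any one run, all the other perturbations vanish together with their gradients. The runs therefore join to form a BFGS sequence for $f$. Its $i$th circuit has an iterate within $2\e_i$ of $-z_i$, so $-z$ is a cluster point. The radii of the shells decrease, and hence are all at least $\|z\|$. Thus $f=f_0$ on the closed ball of radius $\|z\|$, and
\[
\lim_kf(x_k)=f(-z)=\tfrac12\|z\|^2>0=\min f. \qedhere
\]
\end{proof}

Theorems \ref{thm:main} and \ref{thm:sharp} identify exactly the moduli for which one regular cluster point guarantees convergence. We do not know how far the positive definiteness of the Hessian at that point can be relaxed.

\begin{thebibliography}{99}

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BDM} C.G. Broyden, J.E. Dennis, and J.J. Mor\'e. On the local and superlinear convergence of quasi-Newton methods. \emph{J. Inst. Math. Appl.}, 12:223--245, 1973.

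\bibitem{dai} Y.-H. Dai. A perfect example for the BFGS method. \emph{Math. Program.}, 138:501--530, 2013.

\bibitem{fletcher} R. Fletcher. A new approach to variable metric algorithms. \emph{Comput. J.}, 13:317--322, 1970.

\bibitem{gebken} B. Gebken. Technical results on the convergence of quasi-Newton methods for nonsmooth optimization. arXiv:2511.03296, 2025.

\bibitem{GL} J. Guo and A.S. Lewis. BFGS convergence to nonsmooth minimizers of convex functions. arXiv:1703.06690, 2017. Published as: Nonsmooth variants of Powell's BFGS convergence theorem. \emph{SIAM J. Optim.}, 28:1301--1311, 2018.

\bibitem{JJM} Q. Jin, R. Jiang, and A. Mokhtari. Non-asymptotic global convergence analysis of BFGS with the Armijo--Wolfe line search. arXiv:2404.16731, 2024.

\bibitem{LO} A.S. Lewis and M.L. Overton. Nonsmooth optimization via quasi-Newton methods. \emph{Math. Program.}, 141:135--163, 2013.

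\bibitem{NW} J. Nocedal and S.J. Wright. \emph{Numerical Optimization}. Springer, second edition, 2006.

\bibitem{powell71} M.J.D. Powell. On the convergence of the variable metric algorithm. \emph{J. Inst. Math. Appl.}, 7:21--36, 1971.

\bibitem{powell76} M.J.D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In \emph{Nonlinear Programming}, SIAM--AMS Proceedings IX, pages 53--72, 1976.

\bibitem{rodomanov} A. Rodomanov. Global complexity analysis of BFGS. arXiv:2404.15051, 2024.

\bibitem{xie} Y. Xie. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026.

\end{thebibliography}

\end{document}
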